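\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,times,geometry,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\tr}{\operatorname{tr}}

\title{A Dimension-Free Algorithm for Markovian Products of Positive Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the computation of the top Lyapunov exponent of a product of positive $d\times d$ matrices, chosen from a set of $k$ matrices by an irreducible Markov chain. From the products of length at most $n$, the Bai--Pollicott algorithm attains the error $O(\exp(-cn^{1+1/(d-1)}))$. We replace its determinant by an explicit matrix of order $2^{O(n)}$ and attain the error $2^{-n^2}$ in every dimension. The implied constant depends only on $k$ and on a bound, smaller than $1$, for the Birkhoff contraction coefficients. With these two fixed and with rational data, $N$ binary digits cost $2^{O(\sqrt N)}$ times a polynomial in the length of the input. Under the Exponential Time Hypothesis the exponent $\sqrt N$ is optimal when the dimension is part of the input.
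\end{abstract}

\section{Introduction}
\subsection{Background}

Let $M_1,\dots,M_k$ be $d\times d$ matrices with positive entries, and let $(\xi_j)_{j\in\mathbb Z}$ be a stationary irreducible Markov chain on $\{1,\dots,k\}$ with transition matrix $P=(p_{ab})$. Put $S_n=M_{\xi_n}\cdots M_{\xi_1}$. The \emph{top Lyapunov exponent} is
\[
 \gamma=\lim_{n\to\infty}\frac1n\,\mE\log\|S_n\|.
\]
By the theorem of Furstenberg and Kesten \cite{FK}, it is also the almost sure limit of $\frac1n\log\|S_n\|$. Closed forms for $\gamma$ are rare, so one asks how quickly it can be approximated.

For independent products, Bai \cite{Bai07} and Pollicott \cite{Pol10} proposed to extract $\gamma$ from the Fredholm determinant of a transfer operator. Wang and Steinsaltz \cite{WS} established the method for Markovian products in every dimension, assuming that the $M_a$ are invertible and that $P$ is positive. For a word $u=u_1\cdots u_j$, let $\lambda_1(u),\dots,\lambda_d(u)$ be the eigenvalues of $M_u=M_{u_j}\cdots M_{u_1}$, with the Perron root first. Define $t_j(s)$ and $a_j(s)$ by
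\[
 t_j(s)=\sum_{|u|=j}\frac{p_{u_1u_2}\cdots p_{u_ju_1}\,\lambda_1(u)^s}{\prod_{i\ge2}\bigl(1-\lambda_i(u)/\lambda_1(u)\bigr)},
 \qquad
 \exp\Bigl(-\sum_{j\ge1}\frac{t_j(s)}{j}z^j\Bigr)=\sum_{j\ge0}a_j(s)z^j .
\]
The result of \cite[Section 5]{WS} is that
\begin{equation}\label{eq:BP}
 \gamma^{(n)}:=\frac{\sum_{j\le n}a_j'(0)}{\sum_{j\le n}ja_j(0)}
 \quad\text{satisfies}\quad
 |\gamma-\gamma^{(n)}|=O\bigl(\exp(-cn^{1+1/(d-1)})\bigr)
\end{equation}
for some $c>0$. Evaluating $\gamma^{(n)}$ involves about $k^n$ matrix products.

Jurga and Morris \cite{JM} made the constants explicit for independent $2\times2$ products; see also \cite{Pol21}. Morris \cite{Mor} treated generalised Lyapunov exponents by the same method, again with a rate that weakens as $d$ grows. In dimension two one can instead represent the transfer operator by an infinite matrix and truncate it \cite{Bai09}. Alibabaei \cite{Ali} obtained in this way an algorithm, polynomial in the number of digits, for uniformly hyperbolic Markovian $2\times2$ products.

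Suppose now that $N$ binary digits are wanted and that $d$ is large. Each of the usual approaches meets a difficulty.
\begin{itemize}
\item The exponent $1+1/(d-1)$ in \eqref{eq:BP} tends to $1$, and the constants depend on $d$.
\item Discretising the operator by polynomials of degree proportional to $N$ in $d-1$ variables is efficient for fixed $d$. Once $d\ge N$ it needs exponentially many unknowns in $N$.
\item Methods that tolerate large $d$ converge slowly. The guarantees for simulation and for direct enumeration of products require time exponential in $N$. The convex optimisation bounds of Protasov and Jungers \cite{PJ} have a guaranteed error $O(1/n)$ from products of length $n$.
\end{itemize}

We show that the exponent $2$, which \eqref{eq:BP} gives only for $d=2$, is available in all dimensions with uniform constants. Let $\ell$ be a length at which every product has Birkhoff contraction coefficient at most $1/32$. Such an $\ell$ always exists. For instance, $\ell=4$ works, whatever $d$ is, if the entries of each $M_a$ differ by at most a factor $2$. We prove the following.
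\begin{itemize}
\item An explicit matrix of order at most $k^{\ell(4n+18)}2^n$ gives $\gamma$ with error at most $2^{-n^2}$ (Theorem~\ref{thm:main}). The $M_a$ need not be invertible, and $P$ need only be irreducible. For fixed $k$ and $\ell$ and rational data of length $L$, one obtains $N$ digits deterministically in time $L^{O(1)}2^{O(\sqrt N)}$ (Corollary~\ref{cor:bits}).
\item Under the Exponential Time Hypothesis, time $L^{O(1)}2^{o(\sqrt N)}$ is impossible when $d$ is part of the input. This holds even for independent products of two invertible matrices with all entries close to $1$ (Theorem~\ref{thm:ETH}).
\item Unconditionally, no formula that uses only the eigenvalues of products of length at most $n$ has error below $\exp(-Cn\log n)$ uniformly in $d$, for an absolute constant $C$ and even when $k=2$, $\ell=1$ (Theorem~\ref{thm:periodic}). In particular, the first result cannot be obtained by a better analysis of \eqref{eq:BP}.
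\end{itemize}
We know of no earlier algorithm for this problem whose cost at accuracy $\varepsilon$ is $\varepsilon^{-o(1)}$ times a polynomial in $d$. For unrestricted matrices, Tsitsiklis and Blondel \cite{TB} showed that the exponent cannot be approximated algorithmically at all.

The idea is that a long positive product squeezes the $i$-th projective direction by a high power of $1/i$, whatever the dimension. Hence only a few monomials are needed to describe a holomorphic function on its image. Several ingredients are borrowed. The squeezing is an effective form of Grothendieck's observation that a product of many nuclear operators is nuclear of small order \cite{Gro}. Greedy orthogonalisation is analysed through determinants, as in \cite{DPW}. Sparse Taylor expansions in many variables are used in \cite{CDS}, and composition operators in infinitely many variables are studied in \cite{LQR}. Labelling monomials by integers is Bohr's device \cite{Bohr}. Gaining contraction by covering the limit set with many small pieces is familiar from \cite{GLZ}.

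\subsection{Basic definitions and structure of the paper}

Throughout, $k,d\ge2$, the matrices $M_a$ are positive, and $P$ is irreducible with stationary vector $q$. Since $q$ is positive, every initial distribution gives the same $\gamma$. We write $\one$ for the all-ones vector, $e_j$ for the standard basis vectors, and $\ip yz=\sum_iy_iz_i$, without complex conjugation. Moduli of vectors and inequalities between vectors are taken entrywise. From now on, implied constants are absolute unless we say otherwise.

For a positive matrix $A$ put
\[
 \Delta(A)=\max_{i,i',j,j'}\log\frac{A_{ij}A_{i'j'}}{A_{ij'}A_{i'j}},\qquad \tau(A)=\tanh\frac{\Delta(A)}4<1 .
\]
The number $\tau(A)$ is the \emph{Birkhoff contraction coefficient}. It is unchanged when $A$ is multiplied on either side by a positive diagonal matrix, and $\tau(AB)\le\tau(A)\tau(B)$; see \cite{Bir} or \cite[Chapter 3]{Sen}. If the entries of $A$ differ by at most a factor $\kappa$, then $\tau(A)\le(\kappa-1)/(\kappa+1)$. We fix an integer $\ell\ge1$ such that
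\begin{equation}\label{eq:ell}
 \tau(M_u)\le 1/32\qquad\text{for every word $u$ of length $\ell$}.
\end{equation}
If $\tau(M_a)\le\tau_0$ for all $a$, with $0<\tau_0<1$, then $\ell=\lceil\log32/\log(1/\tau_0)\rceil$ will do.

Section~\ref{sec:proj} constructs coordinates adapted to a long product. Section~\ref{sec:op} expresses $\gamma$ through a transfer operator, and Section~\ref{sec:rank} approximates this operator by one of finite rank. The algorithm is stated and proved in Section~\ref{sec:alg}. The two lower bounds are in Section~\ref{sec:lower}.

\section{Projective Actions}\label{sec:proj}

The aim of this section is Corollary~\ref{cor:polydisc}, which places the image of a long product in a polydisc with rapidly decreasing radii.

For a positive matrix $A$ let $\widehat Az=Az/\ip\one{Az}$. For non-zero vectors $x,x'\ge0$, the definition of $\Delta(A)$ gives $(Ax)_i(Ax')_{i'}\le e^{\Delta(A)}(Ax)_{i'}(Ax')_i$. Summing over $i'$, and using symmetry, we get
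\begin{equation}\label{eq:diam}
 e^{-\Delta(A)}\widehat Ax'\le\widehat Ax\le e^{\Delta(A)}\widehat Ax'.
\end{equation}
We also note that
\begin{equation}\label{eq:tau}
 \Delta(A)\le e^{\Delta(A)}-1=\frac{4\tau(A)}{(1-\tau(A))^2}\le5\tau(A)\le\frac16\qquad\text{if }\tau(A)\le\frac1{32}.
\end{equation}

Let $\pi_1<\pi_2<\cdots$ be the primes. We use two crude facts: $\sum_i\pi_i^{-2}<1/2$, and $\pi_i\le16i^2$. The second follows, for instance, from the bound $\pi_i<i(\log i+\log\log i)$ for $i\ge6$ in \cite{RS}.

\begin{lemma}\label{lm:factor}
Let $n\ge1$ and $T=4n+18$. Let $A=A_T\cdots A_1$, where each $A_t$ is a positive $d\times d$ matrix with $\tau(A_t)\le1/32$. Put $x=\widehat Ae_1$ and $y=A^\top\one$. Then there are vectors $g_i,h_i\in\mathbb R^d$, $1\le i\le d$, such that
\[
 A=xy^\top+\sum_{i=1}^dg_ih_i^\top,\qquad |g_i|\le\pi_i^{-2}\,x,\qquad |h_i|\le\tfrac12\pi_i^{-n-2}\,y .
\]
They can be computed from the $A_t$ with $O(Td^3)$ arithmetic operations and comparisons.
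\end{lemma}

\begin{proof}
\emph{Part 1. Reduction to stochastic matrices.}
Put $y_T=\one$ and $y_{t-1}=A_t^\top y_t$, so that $y_0=y$. The matrices
\[
 Q_t=\diag(y_t)\,A_t\,\diag(y_{t-1})^{-1}
\]
are column stochastic, $\tau(Q_t)=\tau(A_t)$, and $Q:=Q_T\cdots Q_1=A\diag(y)^{-1}$. In particular $x=Qe_1$. Let $\mu_t=Q_te_1$, a positive probability vector, and let $E_t=Q_t-\mu_t\one^\top$. By \eqref{eq:diam} and \eqref{eq:tau},
\begin{equation}\label{eq:E}
 |E_te_j|\le\mu_t/6\qquad(1\le j\le d).
\end{equation}
The hyperplane $\ip\one v=0$ is preserved by $Q_t$, and on it $Q_t$ agrees with $E_t$. Since $E_1e_1=0$, it follows that $Qe_j-x=Q(e_j-e_1)=E_T\cdots E_1e_j$. With $s=T-1$ and $F=E_s\cdots E_1$ we therefore have
\begin{equation}\label{eq:split}
 A=xy^\top+E_T\,F\,\diag(y).
\end{equation}

\emph{Part 2. The minors of $F$.}
Let $I,J\subset\{1,\dots,d\}$ have $i$ elements each, and write $\mu_t^I$ for the product of the entries of $\mu_t$ indexed by $I$. Hadamard's inequality and \eqref{eq:E} give
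\[
 |\det E_t[I,J]|\le(\sqrt i/6)^i\mu_t^I .
\]
Moreover $\sum_{|I|=i}\mu_t^I\le1/i!$, because the entries of $\mu_t$ sum to $1$. Applying the Cauchy--Binet formula $s-1$ times, we obtain
\begin{equation}\label{eq:minor}
 |\det F[I,J]|\le(\sqrt i/6)^{is}\,(i!)^{-(s-1)}\,\mu_s^I .
\end{equation}

\emph{Part 3. Orthogonalisation.}
Give $\mathbb R^d$ the inner product $(v,w)_*=\sum_jv_jw_j/(\mu_s)_j$. By the Cauchy--Schwarz inequality, $\|v\|_1\le\|v\|_*$. Define $v_1,\dots,v_d$ in turn as follows. Project the columns of $F$ onto the orthogonal complement of $v_1,\dots,v_{i-1}$, and let $v_i$ be the first of the longest projections. Let $b_i$ be the vector with entries $(Fe_j,v_i)_*/\|v_i\|_*^2$, or $b_i=0$ if $v_i=0$. Then
\[
 F=\sum_{i=1}^dv_ib_i^\top,\qquad |b_i|\le\one,\qquad \|v_1\|_*\ge\|v_2\|_*\ge\cdots .
\]
Suppose that $v_i\ne0$, and let $J$ index the columns selected in the first $i$ steps. Their Gram determinant is $\prod_{j\le i}\|v_j\|_*^2$. Hence, by Cauchy--Binet and \eqref{eq:minor},
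\[
 \|v_i\|_*^{2i}\le\sum_{|I|=i}\frac{(\det F[I,J])^2}{\mu_s^I}\le(\sqrt i/6)^{2is}\,(i!)^{-(2s-1)} .
\]
Using $i!\ge(i/e)^i$, $e/6<1/2$ and $s=4n+17$, we conclude that for every $i$
\begin{equation}\label{eq:vi}
 \|v_i\|_*\le(e/6)^s\,i^{-(s-1)/2}\le\tfrac12(16i^2)^{-(n+4)}\le\tfrac12\pi_i^{-n-4}.
\end{equation}

\emph{Part 4. Conclusion.}
The vector $x$ is a convex combination of the columns of $Q_T$, so $x\ge\frac56\mu_T$ by \eqref{eq:E}. Hence
\[
 |E_Tv_i|\le\tfrac16\|v_i\|_1\,\mu_T\le\tfrac15\|v_i\|_*\,x .
\]
By \eqref{eq:split} and \eqref{eq:vi}, the vectors $g_i=2\pi_i^{n+2}E_Tv_i$ and $h_i=\frac12\pi_i^{-n-2}\diag(y)b_i$ have the required properties. Their construction consists of $O(T)$ matrix multiplications and one Gram--Schmidt process without normalisation.
\end{proof}

We now pass to complex arguments. Our domain is a simple relative of the complex cones in \cite{Rugh,WS}. For $x>0$ let
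\[
 \Omega=\{z\in\mathbb C^d:|\operatorname{Im}z_i|<\operatorname{Re}z_i\text{ for all }i\},\qquad
 D(x)=\{z\in\mathbb C^d:|z-x|\le x/2\}.
\]
Then $D(x)\subset\Omega$. For every positive vector $y$, the form $\ip yz$ has positive real part on $\Omega$, so $\widehat A$ and the principal logarithm $\log\ip yz$ are holomorphic there. Moreover
\begin{align}
 \ip y{|z|}&\le\sqrt2\,|\ip yz|&&(z\in\Omega),\label{eq:sector}\\
 |\log\ip yz-\log\ip yx|&\le\log2&&(z\in D(x)).\label{eq:log}
\end{align}
The first bound holds because $|z|\le\sqrt2\operatorname{Re}z$. The second holds because $|\ip yz/\ip yx-1|\le1/2$.

\begin{cor}\label{cor:polydisc}
In the setting of Lemma~\ref{lm:factor}, put
\[
 \Phi(\zeta)=x+\sum_{i=1}^d\zeta_ig_i,\qquad \chi_i(z)=\frac{\ip{h_i}z}{\ip yz}.
\]
Then $\Phi$ maps the closed unit polydisc into $D(x)$, and for $z\in\Omega$
\[
 \widehat Az=\Phi\bigl(\chi_1(z),\dots,\chi_d(z)\bigr),\qquad|\chi_i(z)|\le\pi_i^{-n-2}.
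\]
In particular $\widehat A(\Omega)\subset D(x)\subset\Omega$.
\end{cor}

\begin{proof}
The first claim follows from $\sum_i\pi_i^{-2}<1/2$. The identity follows from Lemma~\ref{lm:factor} and $\ip\one{Az}=\ip yz$. The bound on $\chi_i$ follows from \eqref{eq:sector}.
\end{proof}

\section{Markovian Transfer Operators}\label{sec:op}

Fix $n\ge1$, and put $T=4n+18$ and $m=\ell T$. In Sections \ref{sec:op}--\ref{sec:alg}, $u$ and $u'$ denote words of length $m$. By \eqref{eq:ell}, Corollary~\ref{cor:polydisc} applies to $M_u$, cut into $T$ blocks of length $\ell$. Denote the resulting objects by $x_u$, $\Phi_u$ and $\chi_{u,i}$. For a letter $a$ write
\[
 p(a,u)=p_{au_1}p_{u_1u_2}\cdots p_{u_{m-1}u_m},\qquad\text{so that}\quad\sum_up(a,u)=1 .
\]

Let $\mathcal H$ be the space of $k$-tuples $f=(f_1,\dots,f_k)$ of holomorphic functions on $\Omega$. Put $\|f\|=\max_a\sup_\Omega|f_a|$, which may be infinite. Define the $m$-step transfer operator $\cL$ on $\mathcal H$, and an element $\varphi\in\mathcal H$, by
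\[
 (\cL f)_a(z)=\sum_up(a,u)\,f_{u_m}(\widehat M_uz),\qquad
 \varphi_a(z)=\sum_bp_{ab}\log\ip\one{M_bz}.
\]
Clearly $\|\cL f\|\le\|f\|$, and $\cL$ sends tuples of constants to tuples of constants.

\begin{lemma}\label{lm:gamma}
For every $r\ge1$,
\[
 \Bigl|\gamma-\sum_aq_a(\cL^r\varphi)_a(\one)\Bigr|\le5\cdot32^{-Tr}.
\]
\end{lemma}

\begin{proof}
For $j\ge1$ let
\[
 G_j=\mE\log\frac{\ip\one{S_{j+1}\one}}{\ip\one{S_j\one}}=\mE\log\ip\one{M_{\xi_{j+1}}\widehat S_j\one}.
\]
For a positive matrix $A$, the number $\ip\one{A\one}$ is its entrywise $\ell^1$ norm. So the Ces\`aro means of $(G_j)$ converge to $\gamma$. By the Markov property and the identity $\widehat A\circ\widehat B=\widehat{AB}$, the sum in the statement equals $G_{mr}$.

Let $j=mr$ and $j'>j$. By stationarity,
\[
 G_{j'}=\mE\log\ip\one{M_{\xi_{j+1}}\widehat S_jX},\qquad X=M_{\xi_0}\cdots M_{\xi_{j-j'+1}}\one>0 .
\]
Since $\tau(S_j)\le32^{-Tr}$, the bounds \eqref{eq:diam} and \eqref{eq:tau} give $|G_{j'}-G_j|\le5\cdot32^{-Tr}$. Averaging over $j'$ proves the lemma.
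\end{proof}

The proof uses no spectral gap for $P$, so the mixing time of the chain will not enter our estimates.

\section{Finite-Rank Approximation of the Transfer Operators}\label{sec:rank}

We label monomials in $d$ variables by integers. Let $\Lambda_\infty$ be the set of integers $\nu=\pi_1^{\alpha_1}\cdots\pi_d^{\alpha_d}$ with all $\alpha_i\ge0$. For such a $\nu$ put
\[
 \zeta^{[\nu]}=\prod_i\zeta_i^{\alpha_i},\qquad\psi_{u,\nu}=\prod_i\chi_{u,i}^{\alpha_i}.
\]
By Corollary~\ref{cor:polydisc},
\begin{equation}\label{eq:psi}
 |\psi_{u,\nu}|\le\nu^{-n-2}\quad\text{on }\Omega .
\end{equation}
For a holomorphic function $g$ on $\Omega$, let $c_{u,\nu}(g)$ be the coefficient of $\zeta^{[\nu]}$ in the Taylor series of $g\circ\Phi_u$ at $0$. This series converges on the unit polydisc, so
\begin{equation}\label{eq:expand}
 g(\widehat M_uz)=\sum_{\nu\in\Lambda_\infty}c_{u,\nu}(g)\,\psi_{u,\nu}(z)\qquad(z\in\Omega).
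\end{equation}
Cauchy's inequality gives
\begin{equation}\label{eq:cauchy}
 |c_{u,\nu}(g)|\le\inf_{c\in\mathbb C}\,\sup_{D(x_u)}|g-c|\qquad(\nu>1).
\end{equation}

Fix $r\ge1$ and let $\Lambda=\{\nu\in\Lambda_\infty:\nu\le2^r\}$. This set contains $1,2,4,\dots,2^r$, and each of its elements has $\sum_i\alpha_i\le r$. Thus
\begin{equation}\label{eq:size}
 r<|\Lambda|\le\min\{2^r,(r+1)^d\}.
\end{equation}
Truncating \eqref{eq:expand} defines a finite-rank operator on $\mathcal H$:
\begin{equation}\label{eq:Kop}
 (\cK f)_a=\sum_up(a,u)\sum_{\nu\in\Lambda}c_{u,\nu}(f_{u_m})\,\psi_{u,\nu}.
\end{equation}

\begin{thm}\label{thm:approx}
We have $\|\cL^r\varphi-\cK^r\varphi\|\le\frac12\,2^{-nr}$.
\end{thm}

\begin{proof}
For $f\in\mathcal H$ let
\[
 \osc(f)=\max_u\,\inf_{c\in\mathbb C}\,\sup_{D(x_u)}|f_{u_m}-c|\le\|f\| .
\]
Put $\eta=\frac12\,2^{-r(n+1)}$. Comparison with an integral shows that $\sum_{\nu>2^r}\nu^{-n-2}\le\eta$. Hence \eqref{eq:psi}--\eqref{eq:cauchy} give
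\[
 \|(\cL-\cK)f\|\le\eta\osc(f),\qquad\text{and so}\qquad\|\cK f\|\le(1+\eta)\|f\| .
\]

We claim that $\osc(\cL^t\varphi)\le1$ for all $t\ge0$. By \eqref{eq:log}, applied with $y=M_b^\top\one$, we have $|\varphi_a-\varphi_a(x_u)|\le\log2<1$ on $D(x_u)$. This is the case $t=0$. Since $\widehat M_u(\Omega)\subset D(x_u)$, it also shows that $\cL\varphi$ is the sum of a tuple of constants and a tuple of norm at most $1$. Further applications of $\cL$ preserve this form, which proves the claim.

Now
\[
 \cL^r\varphi-\cK^r\varphi=\sum_{t=0}^{r-1}\cK^{r-1-t}(\cL-\cK)\cL^t\varphi ,
\]
and the norm of the right side is at most $\sum_{t<r}(1+\eta)^{r-1-t}\eta=(1+\eta)^r-1$. As $r2^{-r}\le1/2$, we have $r\eta\le\frac14\,2^{-nr}<1$. Therefore $(1+\eta)^r-1\le2r\eta\le\frac12\,2^{-nr}$.
\end{proof}

\section{The Algorithm}\label{sec:alg}

Define a square matrix $K$ and two vectors $\mathbf w,\mathbf c$, indexed by the pairs $(u,\nu)$ with $|u|=m$ and $\nu\in\Lambda$, by
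\begin{align}
 K_{(u',\nu'),(u,\nu)}&=p(u'_m,u)\,c_{u',\nu'}(\psi_{u,\nu}),\label{eq:K}\\
 \mathbf w_{(u,\nu)}&=\sum_aq_a\,p(a,u)\,\psi_{u,\nu}(\one),\label{eq:w}\\
 \mathbf c_{(u,\nu)}&=c_{u,\nu}(\varphi_{u_m}).\label{eq:c}
\end{align}

\begin{thm}\label{thm:main}
Let $M_1,\dots,M_k$ be positive $d\times d$ matrices, let $P$ be an irreducible stochastic $k\times k$ matrix, and let $\ell$ satisfy \eqref{eq:ell}. For integers $n,r\ge1$ put
\[
 \gamma_{n,r}=\mathbf w^\top K^{r-1}\mathbf c ,
\]
with $K,\mathbf w,\mathbf c$ given by \eqref{eq:K}--\eqref{eq:c}. Then
\[
 |\gamma-\gamma_{n,r}|\le2^{-nr}.
\]
The order $R$ of the matrix $K$ satisfies
\[
 R\le k^{\ell(4n+18)}\min\{2^r,(r+1)^d\},
\]
and $\gamma_{n,r}$ can be evaluated with $O(d^3R^3)$ arithmetic operations, comparisons and real logarithms. In particular, the choice $r=n$ gives the error $2^{-n^2}$ with $d^3k^{O(\ell n)}$ operations.
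\end{thm}

\begin{proof}
For $f\in\mathcal H$ let $Cf$ be the vector with entries $c_{u,\nu}(f_{u_m})$. By \eqref{eq:Kop},
\[
 C\cK f=KCf,\qquad\sum_aq_a(\cK f)_a(\one)=\mathbf w^\top Cf .
\]
Since $C\varphi=\mathbf c$, it follows that $\gamma_{n,r}=\sum_aq_a(\cK^r\varphi)_a(\one)$. Lemma~\ref{lm:gamma} and Theorem~\ref{thm:approx} now give
\[
 |\gamma-\gamma_{n,r}|\le5\cdot32^{-Tr}+\tfrac12\,2^{-nr}\le2^{-nr}.
\]
The bound on $R=k^m|\Lambda|$ is \eqref{eq:size}.

It remains to count operations. The $k^m$ applications of Lemma~\ref{lm:factor} cost $O(k^mmd^3)$, and $q$ costs $O(k^3)$. The set $\Lambda$ is closed under taking divisors, and $\zeta^{[\nu]}\zeta^{[\nu']}=\zeta^{[\nu\nu']}$. So we may compute with power series modulo the ideal spanned by the monomials with labels outside $\Lambda$. A product or a quotient of such series costs $O(|\Lambda|^2)$, and only the variables $\zeta_i$ with $\pi_i\in\Lambda$ occur.

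Fix $u$ and $u'$. Each function $\chi_{u,i}\circ\Phi_{u'}$ with $\pi_i\in\Lambda$ is a quotient of two affine functions, and finding all their relevant coefficients costs $O(d|\Lambda|^2)$. Each series $\psi_{u,\nu}\circ\Phi_{u'}$ with $\nu>1$ is then obtained from an earlier one by a single multiplication. Hence $K$ costs $O(k^{2m}(d|\Lambda|^2+|\Lambda|^3))$, and $\mathbf w$ costs no more.

For $\mathbf c$ we expand the logarithms of the $k^{m+1}$ affine functions $\ip\one{M_b\Phi_u(\zeta)}$. Each needs one real logarithm, for the constant term, and at most $r$ multiplications of series. Finally, $r$ products of $K$ with a vector, or of two vectors, cost $O(rR^2)$. Since $m\le k^m$ and $r<|\Lambda|$, the total is $O(d^3R^3)$.
\end{proof}

\begin{cor}\label{cor:bits}
There are an absolute constant $C$ and a deterministic algorithm with the following property. The input consists of $N\ge1$ and of positive matrices $M_1,\dots,M_k$ and an irreducible stochastic matrix $P$, with rational entries of total bit length $L$. The output is a rational number within $2^{-N}$ of $\gamma$. The number of bit operations is at most
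\[
 L^C\,2^{C(h+\sqrt{hN})},\qquad h=\ell\lceil\log_2k\rceil,
\]
where $\ell$ is the least integer satisfying \eqref{eq:ell}.
\end{cor}

\begin{proof}
The condition $\tau(A)\le1/32$ says that $e^{\Delta(A)}\le(33/31)^2$. This can be tested in rational arithmetic, so $\ell$ can be found by trial within the stated time. Take
\[
 n=\bigl\lceil\sqrt{(N+1)/h}\,\bigr\rceil,\qquad r=\bigl\lceil\sqrt{(N+1)h}\,\bigr\rceil .
\]
Then $N+1\le nr\le R$ and $\log_2R\le h(4n+18)+r=O(h+\sqrt{hN})$. By Theorem~\ref{thm:main}, it suffices to evaluate $\gamma_{n,r}$ to within $2^{-N-1}$ in time polynomial in $L$ and $R$. Call a rational number \emph{short} if its bit length is bounded by such a polynomial.

The entries of the matrices $Q_t$, $E_t$ and $F$ in Lemma~\ref{lm:factor} are short. The quantities arising in the Gram--Schmidt process are quotients of determinants with short entries, so they are short as well. Thus the polynomially many affine functions used above have short coefficients, with a short common denominator. The entries of $K$ and $\mathbf w$ come from Taylor coefficients, of order at most $r$, of products of at most $r$ quotients of these functions. They are therefore short, and so are the entries of the row vectors $\mathbf w^\top K^t$ for $t<r$. The same holds for $\mathbf c_{(u,\nu)}$ when $\nu>1$.

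Consequently exact arithmetic expresses $\gamma_{n,r}$ as a short rational plus a linear combination, with short coefficients, of the $k^{m+1}$ logarithms $\log\ip\one{M_bx_u}$. Their arguments are short, and it is enough to evaluate them to polynomially many bits.
\end{proof}

\begin{rmk}
The choice $n=1$, $r=N$ gives $R\le k^{22\ell}(N+1)^d$. So in each fixed dimension, with $k$ and $\ell$ fixed, the same formula runs in time polynomial in $N$. This is the behaviour expected of a polynomial discretisation, and we claim no novelty for it; compare \cite{Ali} for $d=2$. The numerical constants have not been optimised, and we make no claim about practical running times.
\end{rmk}

\begin{rmk}
The proofs apply unchanged to non-negative matrices, provided that all products of length $\ell$ are positive and satisfy \eqref{eq:ell}. Indeed, no $M_a$ then has a zero row or column, and nothing more is used about the individual matrices.
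\end{rmk}

\section{Lower Bounds}\label{sec:lower}

In this section the letters are $0,\dots,k-1$, chosen independently and uniformly. The symbols $m$, $n$ and $C$ are no longer tied to their earlier meanings. Both lower bounds rest on a family of examples for which $\gamma$ is known exactly.

A set $W$ of words of length $m\ge2$ is \emph{non-overlapping} if no proper non-empty prefix of a word in $W$ is a suffix of a word in $W$. A \emph{box} is a set of words of the form $\Sigma_1\times\dots\times\Sigma_m$, where each $\Sigma_i$ is a set of letters.

\begin{lemma}\label{lm:gadget}
Let $W$ be non-overlapping. Take a list of $b\ge0$ boxes contained in $W$, and let $f(w)$ be the number of boxes in the list that contain $w$. Let $d$ be a power of two with $d\ge1+b(m-1)$ and $d\ge64$. Then one can construct, in polynomial time, rational $d\times d$ matrices $M_0,\dots,M_{k-1}$ with entries in $[63/64,65/64]$ such that
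\begin{equation}\label{eq:gadget}
 \gamma=\log d+k^{-m}\sum_{w\in W}\log\bigl(1+d^{-3m}f(w)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Form a directed graph on $\{1,\dots,d\}$, and call the vertex $1$ the root. For each box take a cycle of $m$ edges through the root, with different cycles sharing no other vertex. The $i$-th edge of the cycle \emph{accepts} the letters in $\Sigma_i$. Let $B_a$ be the $0$--$1$ matrix with $(B_a)_{v'v}=1$ exactly when there is an edge $v\to v'$ accepting $a$. Put $\theta=d^{-3}$ and $Z_a=e_1e_1^\top+\theta B_a$.

Let $H$ be the Sylvester--Hadamard matrix of order $d$. Its entries are $\pm1$, it satisfies $H^\top H=dI$, and $He_1=\one$. Define
\[
 M_a=HZ_aH^\top=\one\one^\top+\theta HB_aH^\top .
\]
The entries of the last term have modulus at most $\theta d^2\le1/64$. For every word $u$,
\begin{equation}\label{eq:conj}
 M_u=d^{|u|}HZ_uH^{-1},\qquad\ip\one{M_u\one}=d^{|u|+1}(Z_u)_{11},
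\end{equation}
where $Z_u$ is the product of the $Z_a$ in the same order as in $M_u$.

The entry $(Z_u)_{11}$ is a sum over walks from the root to itself that read $u$. Each step either waits at the root, with weight $1$, or follows an edge accepting the current letter, with weight $\theta$. Such a walk amounts to a choice of disjoint windows of length $m$ in $u$, together with a box containing each chosen subword. Distinct windows whose subwords lie in $W$ are automatically disjoint. Therefore
\[
 (Z_u)_{11}=\prod_{t=0}^{|u|-m}\bigl(1+\theta^mf(u_{t+1}\cdots u_{t+m})\bigr).
\]
Taking logarithms and expectations, dividing by $|u|$ and letting $|u|\to\infty$ gives \eqref{eq:gadget}.
\end{proof}

We shall also use a consequence of the monotonicity of $\ip\one{M_u\one}$ in the entries. If every entry of every $M_a$ is multiplied by a factor in $[e^{-\epsilon},e^\epsilon]$, then $\gamma$ changes by at most $\epsilon$.

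By the sparsification lemma of Impagliazzo, Paturi and Zane \cite{IPZ}, the \emph{Exponential Time Hypothesis} is equivalent to the following statement. There is $\sigma>0$ such that no deterministic algorithm decides the satisfiability of $3$-CNF formulas with $n$ clauses in time $O(2^{\sigma n})$. Encoding clauses by paths in a graph is a device already used for matrix products in \cite{TB}. Here we combine it with an inclusion--exclusion that isolates one Taylor coefficient of the logarithm.

\begin{thm}\label{thm:ETH}
Assume the Exponential Time Hypothesis. There is $c>0$ such that, for every fixed $k\ge2$ and $C>0$, no deterministic algorithm computes $\gamma$ to within $2^{-N}$ in time
\[
 O\bigl(L^C\,2^{c\sqrt{N\log_2k}}\bigr),
\]
where $L$ is the bit length of the matrices. This holds even for independent uniform products of invertible rational matrices with entries in $[31/32,33/32]$ and dimension $d\le N^2$.
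\end{thm}

These matrices satisfy \eqref{eq:ell} with $\ell=1$. So, on this class, the term $\sqrt{hN}$ in Corollary~\ref{cor:bits} is optimal up to a constant factor.

\begin{proof}
Suppose that such an algorithm exists with $c=\sigma/20$. Consider a $3$-CNF formula with $n$ clauses, hence at most $3n$ variables. We may assume that $n$ is large in terms of $k$.

\emph{Part 1. Encoding.}
Put $\kappa=\lfloor\log_2k\rfloor$, $v=\lceil3n/\kappa\rceil$ and $m=2v+3$. Let $W$ consist of the words
\[
 1\,1\,0\;x_1\,0\;x_2\,0\cdots x_v\,0,
\]
where the $x_i$ are arbitrary letters. Every such word ends in $0$ and contains $11$ only at its start, so $W$ is non-overlapping. Fix a surjection from the alphabet onto $\{0,1\}^\kappa$. Each $w\in W$ then encodes a truth assignment, and every assignment occurs.

Split the clauses into $j=\lceil n/g\rceil$ groups of at most $g=\lceil\frac13\log_2n\rceil$ clauses. Let $f_i$ be the indicator of the words in $W$ that satisfy every clause of the $i$-th group. A group involves at most $3g$ variables, and prescribing their values defines a box. Hence $f_i$ is the indicator of a disjoint union of at most $8^g\le8n$ boxes, which can be listed in polynomial time.

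Let $d$ be the least power of two with $d\ge8n^2m$, and put $\delta=d^{-3m}$. For each $J\subset\{1,\dots,j\}$, Lemma~\ref{lm:gadget} provides $d\times d$ matrices with exponent
\[
 \gamma_J=\log d+k^{-m}\sum_{w\in W}\log\Bigl(1+\delta\sum_{i\in J}f_i(w)\Bigr).
\]

\emph{Part 2. An alternating sum.}
For $a_1,\dots,a_j\ge0$, applying the fundamental theorem of calculus in each variable gives
\[
 \sum_J(-1)^{|J|-1}\log\Bigl(1+\sum_{i\in J}a_i\Bigr)
 =(j-1)!\;a_1\cdots a_j\int_{[0,1]^j}\Bigl(1+\sum_it_ia_i\Bigr)^{-j}\,dt .
\]
Take $a_i=\delta f_i(w)$. The right side is zero unless $w$ satisfies all the groups. In that case it is at least $(\delta/2)^j$, because $j\delta\le1$. Put
\[
 \Gamma=\sum_J(-1)^{|J|-1}\gamma_J,\qquad\rho=k^{-m}(\delta/2)^j .
\]
The terms $\log d$ cancel. Thus $\Gamma=0$ if the formula is unsatisfiable, and $\Gamma\ge\rho$ if it is satisfiable.

\emph{Part 3. Precision and invertibility.}
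Let
\[
 N=\lceil m\log_2k\rceil+3mj\log_2d+2j+3,
\]
so that $2^{j+1-N}\le\rho/4$. For each $J$, at most $kd$ values of $t$ make one of the matrices $M_a+tI$ singular. By testing the $kd+1$ values $t=i\,2^{-N-1}/(kd+1)$, $1\le i\le kd+1$, we find one for which all are invertible. The new entries lie in $[31/32,33/32]$, and the exponent changes by at most $2t\le2^{-N}$.

Run the supposed algorithm on these $2^j$ perturbed families. This gives each $\gamma_J$ to within $2^{1-N}$, hence $\Gamma$ to within $\rho/4$, and so decides satisfiability.

\emph{Part 4. Running time.}
As $n\to\infty$ with $k$ fixed,
\[
 m\sim\frac{6n}\kappa,\qquad j\sim\frac{3n}{\log_2n},\qquad\log_2d\sim3\log_2n,\qquad N\sim\frac{162\,n^2}\kappa .
\]
Since $\log_2k\le2\kappa$, for large $n$ we have $\sqrt{N\log_2k}\le19n$. Also $d=O(n^3)$, so $d\le N^2$ for large $n$, and each family is constructed in time polynomial in $n$. The total time is at most $2^j2^{19cn}$ times a polynomial in $n$. This is $O(2^{\sigma n})$, a contradiction.
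\end{proof}

We finish by showing that the eigenvalue data used in \eqref{eq:BP} cannot give a rate like that of Theorem~\ref{thm:main} uniformly in the dimension.

\begin{thm}\label{thm:periodic}
Let $k=2$ and $n\ge1$. Let $d$ be the least power of two with $d\ge\max\{64,n+1\}$, and put $\epsilon_n=\frac12(2d^3)^{-(n+1)}$.
\begin{enumerate}
\item[(a)] There are two pairs $(M_0,M_1)$ and $(M_0',M_1')$ of $d\times d$ matrices, not required to be invertible, with entries in $[63/64,65/64]$, such that $M_u$ and $M'_u$ have the same characteristic polynomial whenever $|u|\le n$, while the two Lyapunov exponents differ by more than $\epsilon_n$.
\item[(b)] There is a pair of invertible $d\times d$ matrices with entries in $[31/32,33/32]$ for which the estimate \eqref{eq:BP} satisfies $|\gamma-\gamma^{(n)}|>\epsilon_n$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $m=n+1$, and let $W$ consist of the single word $10\cdots0$ of length $m$. It is non-overlapping. Let $(M_0,M_1)$ be given by Lemma~\ref{lm:gadget} with the one box $W$, and let $M_0'=M_1'=\one\one^\top$. The second pair has exponent $\log d$. The first has exponent
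\[
 \gamma=\log d+2^{-m}\log(1+d^{-3m})>\log d+\epsilon_n .
\]

Let $1\le|u|\le n$ and $i\ge1$. The trace of $Z_u^i$ is the total weight of the closed walks that read $u^i$. Suppose that such a walk uses an edge of the cycle. Repeated periodically, it traverses the whole cycle, so $10\cdots0$ occurs in the periodic sequence $uuu\cdots$. This is impossible, because in that sequence every $1$ is followed by another within $n$ steps. So the only closed walk waits at the root throughout, and $\tr Z_u^i=1$ for all $i$. By \eqref{eq:conj}, the eigenvalues of $M_u$ are $d^{|u|},0,\dots,0$. These are also the eigenvalues of $M'_u$, which proves (a).

For the pair $(M_0,M_1)$ we therefore have $t_j(s)=d^{js}$ for $j\le n$. Hence $a_1(s)=-d^s$ and $a_j(s)=0$ for $2\le j\le n$. So $\gamma^{(n)}=\log d$, and the denominator in \eqref{eq:BP} equals $-1$. Both $\gamma$ and $\gamma^{(n)}$ are continuous near this pair, and invertible pairs are dense. This proves (b).
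\end{proof}

Since $d\le64n$, we have $\epsilon_n\ge\exp(-Cn\log n)$ for $n\ge2$, with $C$ absolute. To guarantee $N$ digits in all dimensions, the Bai--Pollicott algorithm must therefore use products of length at least a constant times $N/\log N$. On the same class of matrices, Corollary~\ref{cor:bits} uses products of length $O(\sqrt N)$.

\end{document}
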